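\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ahat}{\hat{A}}
\newcommand{\TS}{\mathtt{TS}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\BSR}{\mathrm{BSR}}
\newcommand{\Info}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Meta Simple Regret by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the main frequentist theorem of Azizi, Kveton,
Ghavamzadeh, and Katariya on meta-learning for simple regret minimization. The
theorem says that if the prior of Thompson sampling is off by $\epsilon$ in
total variation, then its simple regret after $n$ rounds grows by at most
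$2n\epsilon B$, where $B$ bounds the range of the mean rewards. It also has a
version for sub-Gaussian priors. We label each posterior sample by whether it
comes from the part that the two priors share, and take a union bound over the
labels. This proves both versions without estimating any distance between
posteriors. It also lowers $2n$ to $n+1$ for bounded priors, and we show that no
factor below $n-1$ is possible. We deduce the frequentist meta simple regret
bound, and include a short proof of the Bayesian one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We revisit meta-learning for \emph{simple regret minimization (SRM)}, introduced
by \citet{azizi}. An agent faces $m$ bandit tasks drawn from one unknown prior.
It spends $n$ rounds on each task and then recommends an arm. A natural strategy
is to estimate the prior from past tasks and hand the estimate to \emph{Thompson
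sampling (TS)}. The question is then how much an error in the prior costs.

Theorem~4 of \citet{azizi} answers this question, and all of their frequentist
upper bounds follow from it. Its proof imports four ingredients from
\citet{simchowitz}. These are a stability property of TS, a bound on the total
variation between laws of trajectories, a transport lemma that turns this bound
into a coupling, and estimates for an upper-tail functional. Most of the work
lies in the second ingredient, which telescopes over the rounds and controls the
expected distance between two posteriors in each round.

To see why less is needed, take two agents whose priors share $99\%$ of their
mass. Suppose that they have seen the same data. If both draw their next
posterior sample from the shared part, then they draw from the same
distribution, and we may give them the same sample. So they separate only when
one of them samples from its private $1\%$. Unusual data can make this likely.
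On average it stays rare, because a posterior sample is distributed as the prior
when the task comes from that prior.

This paper has three parts. First, we turn the example into a proof of the full
theorem (Theorem~\ref{thm:main}). This is our main contribution. The proof, in
Appendix~\ref{app:main}, uses Bayes' rule, the tower rule, and a union bound,
plus one Gaussian integral in the sub-Gaussian case. It needs none of the four
ingredients above. Second, we show that the union bound is almost lossless: it
gives the factor $n+1$, and an example attains $n-1$ in the limit
(Section~\ref{sec:lower}). The earlier bounds were $2n$ and about $n/2$. Third,
we give short derivations of the generic Bayesian and frequentist meta simple
regret bounds of \citet{azizi} in Sections~\ref{sec:bayes}
and~\ref{sec:analysis}. Those derivations use known ideas, which we credit where
they appear.

\section{Problem Setup}
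\label{sec:setup}

A task is a vector $\mu\in\mathbb{R}^{\A}$ of mean rewards on an arm set $\A$.
Pulling arm $a$ gives a fresh reward from a known distribution $\nu(a;\mu)$ with
mean $\mu(a)$. A history $h$ is a sequence of arms and rewards, and $L_h(\mu)$
is the likelihood of its rewards. The posterior of a prior $P$ is
\[
  P_h(\mathrm{d}\mu)\propto L_h(\mu)\,P(\mathrm{d}\mu).
\]
In round $t\in[n]=\{1,\dots,n\}$, with history $H_t$, the algorithm $\TS(P)$
draws a sample from $P_{H_t}$ and pulls the arm $A_t$ that is best for the
sample. Ties are broken by a fixed rule. If the posterior cannot be normalized,
the sample comes from an arbitrary default distribution. This has probability
zero when $\mu\sim P$.

As in \citet{azizi}, the recommended arm $\Ahat$ is drawn in proportion to the
numbers of pulls. Equivalently,
\begin{equation}
\label{eq:rec}
  \Ahat=A_T,\qquad T\text{ uniform on }[n]\text{ and independent of the run}.
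\end{equation}
The \emph{simple regret} is $\E[\max_a\mu(a)-\mu(\Ahat)]$. For tasks
$\mu_1,\dots,\mu_m$ drawn independently from $P_*=P_{\theta_*}$, the sum of the
$m$ simple regrets is the \emph{frequentist meta simple regret} $\SR(m,n,P_*)$.
Its average over $\theta_*\sim Q$, for a known meta prior $Q$, is the
\emph{Bayesian meta simple regret} $\BSR(m,n)$.

We write $\diam(\mu)=\sup_a\mu(a)-\inf_a\mu(a)$ and
$\tv(P,P')=\sup_E|P(E)-P'(E)|$. A prior $P$ with mean $\bar\mu$ is
\emph{coordinate-wise $\sigma_0^2$-sub-Gaussian} if
$P(|\mu(a)-\bar\mu(a)|\ge x)\le 2e^{-x^2/(2\sigma_0^2)}$ for all $a\in\A$ and
$x\ge0$.

\section{Bayesian Meta-SRM}
\label{sec:bayes}

We begin with the Bayesian bound, Theorem~3 of \citet{azizi}, which is
independent of the rest of the paper. Let $\tau_s$ be the trajectory of task
$s$, with arms $A_{s,t}$ and rewards $Y_{s,t}$, and let
$\tau_{1:s}=(\tau_1,\dots,\tau_s)$. Condition on all observations before round
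$t$ of task $s$. Under this conditional law, let $\E_{s,t}$ be the expectation
and $I_{s,t}$ the mutual information between $\mu_s$ and $(A_{s,t},Y_{s,t})$.
The algorithm enters only through non-negative random variables $\Gamma_{s,t}$
and $\beta_{s,t}$, which by definition satisfy
\begin{equation}
\label{eq:info}
  \E_{s,t}\big[\max_a\mu_s(a)-\mu_s(A_{s,t})\big]
  \le\Gamma_{s,t}\sqrt{I_{s,t}}+\beta_{s,t}.
\end{equation}

\begin{theorem}[Bayesian Bound]
\label{thm:bayes}
If $\Gamma_{s,t}\le\Gamma_s\le\Gamma$ almost surely for all $s$ and $t$, where
$\Gamma_s$ and $\Gamma$ are constants, then
\[
  \BSR(m,n)\le\Gamma\sqrt{\frac mn\,\Info(\theta_*;\tau_{1:m})}
  +\sum_{s=1}^m\Gamma_s
   \sqrt{\frac{\Info(\mu_s;\tau_s\mid\theta_*,\tau_{1:s-1})}{n}}
  +\sum_{s,t}\frac{\E[\beta_{s,t}]}{n}.
\]
\end{theorem}

Appendix~\ref{app:bayes} proves this in a few lines. The argument is that of
\citet[Lemma~2]{basu} in a shorter order. We sum over the rounds first, so the
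information is split once per task and no per-round information conditional on
$\theta_*$ is needed.

\section{Frequentist Meta-SRM}
\label{sec:freq}

The frequentist algorithm runs $\TS(\hat P_s)$ in task $s$, where $\hat P_s$ is
an estimate of $P_*$. We first analyze a single task with a fixed estimate, then
sum over the tasks, and finally show that the single-task bound is tight.

\subsection{Frequentist Regret Analysis}
\label{sec:analysis}

Let $P$ be the true prior and $P'$ any other prior. Let $\Ahat$ and $\Ahat'$ be
the arms recommended by the \emph{oracle} $\TS(P)$ and the \emph{learner}
$\TS(P')$ on a task $\mu\sim P$. The simple regret of the learner relative to
the oracle is
\[
  D=\E\big[\mu(\Ahat)-\mu(\Ahat')\big].
\]
With $P=P_{\theta_*}$ and $P'=P_\theta$, the next result contains Theorem~4 of
\citet{azizi}.

\begin{theorem}[Relative Simple Regret]
\label{thm:main}
Let $\epsilon=\tv(P,P')$. If $\epsilon=0$, then $D=0$. Otherwise the following
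hold.
\begin{itemize}
\item[(a)] If $P(\diam(\mu)\le B)=1$, then
$|D|\le(n+1)\epsilon B\le 2n\epsilon B$.
\item[(b)] If $\A$ is finite and $P$ is coordinate-wise
$\sigma_0^2$-sub-Gaussian with mean $\bar\mu$, then
\[
  |D|\le 2n\epsilon\left(\diam(\bar\mu)+\sigma_0
  \left(8+5\sqrt{\log\frac{|\A|}{\min(1,2n\epsilon)}}\right)\right).
\]
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. The factor $n+1$
comes from counting. By round $t$ there have been $2t$ draws that could leave
the shared part of the priors: the task itself, one joint draw in round $1$, and
two draws in each later round. Each costs $\epsilon$, and the average of $2t$
over $t\in[n]$ is $n+1$. Nothing is assumed about $P'$. The same labels handle
the Monte Carlo algorithms of \citet{simchowitz}, as we show in
Appendix~\ref{app:mc}.

We now sum over the tasks. Theorem~\ref{thm:main} concerns a prior fixed before
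the task is drawn. We therefore make explicit two conventions that are implicit
when \citet{azizi} apply it: $\hat P_s$ is independent of $\mu_s$, for instance
because it is computed from earlier tasks, and the $n$ rounds are those played
by TS. Let $r(P)$ be the simple regret of $\TS(P)$ on a task drawn from $P$.

\begin{corollary}[Meta Simple Regret]
\label{cor:meta}
Let $P_*(\diam(\mu)\le B)=1$ and $\epsilon_s=\E[\tv(P_*,\hat P_s)]$. Then
\begin{align}
  \SR(m,n,P_*)&\le m\,r(P_*)+(n+1)B\sum_{s=1}^m\epsilon_s,\label{eq:meta1}\\
  \SR(m,n,P_*)&\le\sum_{s=1}^m\E[r(\hat P_s)]+B\sum_{s=1}^m\epsilon_s.
  \label{eq:meta2}
\end{align}
\end{corollary}

Appendix~\ref{app:meta} has the proof. In \eqref{eq:meta1}, the first term is
the regret of the oracle and the second is the cost of estimating the prior.
\citet{azizi} take $\epsilon_s=O(1/\sqrt s)$ and the oracle rate
$r(P_*)=O(\sqrt{|\A|/n})$. With these inputs, \eqref{eq:meta1} is their bound
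$O(\sqrt m\,nB+m\sqrt{|\A|/n})$.

Inequality \eqref{eq:meta2} is better when the oracle rate holds for every
prior. For rewards in $[0,1]$ and any prior, the Bayesian cumulative regret of
TS is at most $14\sqrt{n|\A|}$ \citep[Theorem~1]{bubeckliu}. By \eqref{eq:rec},
this gives $r(P)\le14\sqrt{|\A|/n}$ for all $P$. Then \eqref{eq:meta2} is
$O(\sqrt m\,B+m\sqrt{|\A|/n})$, with no factor $n$ in the first term.

\subsection{Lower Bound}
\label{sec:lower}

The factor $n$ cannot be removed from the regret \emph{relative to the oracle}.
For large $n$, \citet{simchowitz} and \citet{azizi} give priors for which $D$ is
about $n\epsilon/2$. We double this, which determines the leading constant for
TS.

\begin{theorem}[Lower Bound]
\label{thm:lower}
Fix $n\ge2$ and $\eta>0$. For every sufficiently small $\epsilon>0$, there are a
finite arm set $\A$ and priors $P,P'$ on $[0,1]^{\A}$ with
$\tv(P,P')=\epsilon$ such that, with noiseless rewards,
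$D\ge(n-1-\eta)\epsilon$.
\end{theorem}

The construction is in Appendix~\ref{app:lower}. It makes the private samples of
both agents count. A private sample of the oracle uncovers information that
helps TS, while a private sample of the learner uncovers information that hurts
it.

\section{Related Work}
\label{sec:related}

The closest work is \citet{simchowitz}. They bound the change in the cumulative
reward of TS by $2n^2\epsilon B$, and \citet{azizi} transfer that analysis to
simple regret. We know of no other proof for arbitrary priors. We keep their
last step, which charges $\diam(\mu)$ on the event that two coupled runs differ.
They obtain the coupling abstractly from a total variation estimate. We write it
down and count the ways in which it can fail. Earlier, \citet{liuli} studied the
prior sensitivity of TS for finitely supported priors, and \citet{kveton}
compared two runs of TS with different Gaussian priors.

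Our tools are standard. Splitting two measures into a shared part and two
remainders is the usual construction of a maximal coupling \citep{lindvall}.
Sampling the component first is how TS is run with a mixture prior \citep{hong}.
The fact that a posterior sample has the law of the true parameter underlies the
analysis of \citet{russo}. The rule \eqref{eq:rec} for turning cumulative regret
into simple regret appears in \citet{bms}. Our contribution is to apply the fact
about posterior samples to the label of the maximal coupling.

Inequality \eqref{eq:meta2} is a change of measure. \citet{russo} make a similar
observation with a density ratio in place of total variation. \citet{cai} show
that the per-round regret of misspecified TS is controlled by its excess
prediction loss, and contrast this with the bound of \citet{simchowitz}.
Theorem~\ref{thm:bayes} rests on \citet{lu} and \citet{basu}.

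\section{Conclusions and Future Work}

The sensitivity of TS to its prior follows from counting the posterior samples
that leave the part shared with the true prior. For noiseless or noisy bandits
with bounded priors, this count places the best worst-case factor between $n-1$
and $n+1$. Our lower bound uses many strongly dependent arms. It would be useful
to know the right factor for product priors on a fixed number of arms.

\appendix

\section{Bayesian Analysis}
\label{app:bayes}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Let $a_s=\Info(\theta_*;\tau_s\mid\tau_{1:s-1})$ and
$b_s=\Info(\mu_s;\tau_s\mid\theta_*,\tau_{1:s-1})$. The chain rule gives
$\sum_sa_s=\Info(\theta_*;\tau_{1:m})$ and
\[
  \sum_{t=1}^n\E[I_{s,t}]=\Info(\mu_s;\tau_s\mid\tau_{1:s-1})
  \le\Info(\theta_*,\mu_s;\tau_s\mid\tau_{1:s-1})=a_s+b_s.
\]
By \eqref{eq:rec} and \eqref{eq:info}, the simple regret of task $s$ is at most
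$\Gamma_s\E\sqrt{I_{s,T}}+\E[\beta_{s,T}]$. By Jensen's inequality,
\[
  \Gamma_s\,\E\sqrt{I_{s,T}}\le\Gamma_s\sqrt{(a_s+b_s)/n}
  \le\Gamma\sqrt{a_s/n}+\Gamma_s\sqrt{b_s/n}.
\]
Sum over $s$ and use $\sum_s\sqrt{a_s}\le\sqrt{m\sum_sa_s}$.
\end{proof}

\section{Frequentist Analysis}

\subsection{Relative Simple Regret}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\epsilon=0$, the two algorithms coincide. Otherwise, we run them on the same
task $\mu\sim P$ so that
\begin{equation}
\label{eq:couple}
  \P(\Ahat\ne\Ahat')\le(n+1)\epsilon.
\end{equation}
This is trivial for $\epsilon=1$, so let $0<\epsilon<1$.

\emph{Labels.} The minimum of the measures $P$ and $P'$ has mass $1-\epsilon$.
Hence there are probability measures $C,U,U'$ with
\begin{equation}
\label{eq:split}
  P=(1-\epsilon)C+\epsilon U,\qquad P'=(1-\epsilon)C+\epsilon U'.
\end{equation}
In each mixture, give a draw the label $0$ if it comes from $C$, and $1$
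otherwise. Let $Z$ be the label of the task. In round $t$, each agent first
draws a label from its own posterior, and then draws a mean vector from its
posterior given that label. This does not change the algorithm. Call the labels
$Z_t$ for the oracle and $Z_t'$ for the learner. Default samples get label $1$.

\emph{Coupling.} Given a history $h$ and the label $0$, both agents have the
same posterior $C_h$. So whenever their histories agree and both draw label $0$,
we give them the same sample and the same reward. In round $1$ both labels are
Bernoulli$(\epsilon)$, and we take $Z_1'=Z_1$. All other draws are made
separately. Each run has its correct law given $(\mu,Z)$, and the runs agree
until one of them draws label $1$.

\emph{Counting.} The oracle has the correct prior, so by the tower rule
\begin{equation}
\label{eq:oracle}
  \P(Z_i=1)=\E\big[\P(Z=1\mid H_i)\big]=\P(Z=1)=\epsilon.
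\end{equation}
Let $\P'$ be the law of the learner's run on a labeled task drawn from its own
mixture $P'$. Then $\P'(Z_i'=1)=\epsilon$ for the same reason. Under both $\P$
and $\P'$, the event $Z=0$ has probability $1-\epsilon$, and given this event
the learner faces a task drawn from $C$. Therefore
\begin{equation}
\label{eq:learner}
  \P(Z=0,\,Z_i'=1)=\P'(Z=0,\,Z_i'=1)\le\epsilon.
\end{equation}
A union bound now gives
\[
  \P(A_t\ne A_t')\le\P(Z=1)+\sum_{i=1}^t\P(Z_i=1)
  +\sum_{i=2}^t\P(Z=0,\,Z_i'=1)\le2t\epsilon.
\]
Use the same $T$ for both agents in \eqref{eq:rec}. Since $\E[2T]=n+1$, we get
\eqref{eq:couple}.

\emph{Part (a).} Let $F=\{\Ahat\ne\Ahat'\}$. Then
$|D|\le\E[\diam(\mu)\one_F]\le(n+1)\epsilon B$.

\emph{Part (b).} Let $p=\min(1,2n\epsilon)$, so that $\P(F)\le p$. Put
$X=\max_a|\mu(a)-\bar\mu(a)|$ and $u=\sigma_0\sqrt{2\log(|\A|/p)}$. For $x\ge0$,
\[
  \P(X>u+x)\le2|\A|\,e^{-(u^2+x^2)/(2\sigma_0^2)}=2p\,e^{-x^2/(2\sigma_0^2)}.
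\]
Integrating over $x$ gives
$\E[X\one_F]\le pu+\E[(X-u)_+]\le p(u+\sqrt{2\pi}\,\sigma_0)$. As
$\diam(\mu)\le\diam(\bar\mu)+2X$,
\[
  |D|\le\E[\diam(\mu)\one_F]
  \le p\Big(\diam(\bar\mu)
  +\sigma_0\big(\sqrt{8\pi}+\sqrt{8\log(|\A|/p)}\,\big)\Big).
\]
Finally, $p\le2n\epsilon$, $\sqrt{8\pi}<8$, and $\sqrt8<5$.
\end{proof}

\subsection{Monte Carlo Algorithms}
\label{app:mc}

An algorithm is \emph{$\gamma$-Monte Carlo} \citep{simchowitz} if, at every
history $h$, its arm distributions under priors $P$ and $P'$ are within
$\gamma\,\tv(P_h,P_h')$ in total variation. For $\gamma\ge1$,
Theorem~\ref{thm:main} holds for such algorithms with $\gamma\epsilon$ in place
of $\epsilon$ in the bounds.

Indeed, let $w(h)$ and $w'(h)$ be the two posterior probabilities of label $1$.
Both posteriors give weight at least $1-\max(w(h),w'(h))$ to $C_h$, so
$\tv(P_h,P_h')\le\max(w(h),w'(h))$. While the histories agree, couple the arms
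maximally, and give equal arms equal rewards. The calculations \eqref{eq:oracle}
and \eqref{eq:learner} do not depend on how arms are chosen. They read
$\E[w(H_i)]=\epsilon$ and $\E[\one_{Z=0}\,w'(H_i')]\le\epsilon$, where $H_i'$ is
the learner's history. Thus the probability that $Z=0$ and the runs first differ
in round $i$ is at most $2\gamma\epsilon$. For $i=1$ it is at most
$\gamma\epsilon$, since $w=w'=\epsilon$ at the empty history. Hence
$\P(A_t\ne A_t')\le\epsilon+(2t-1)\gamma\epsilon\le2t\gamma\epsilon$, and the
rest of the proof is unchanged.

\subsection{Meta Simple Regret}
\label{app:meta}

\begin{proof}[Proof of Corollary~\ref{cor:meta}]
Fix $s$, condition on $\hat P_s$, and put $P=P_*$, $P'=\hat P_s$, and
$\epsilon=\tv(P,P')$. The simple regret in task $s$ is $r(P)+D$, so
Theorem~\ref{thm:main}(a) gives \eqref{eq:meta1} after averaging and summing.

For \eqref{eq:meta2}, let $f(\mu)\in[0,\diam(\mu)]$ be the expected simple
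regret of $\TS(P')$ on the fixed task $\mu$. In \eqref{eq:split} we have
$(1-\epsilon)C\le P'$ and $\epsilon U\le P$. So
\[
  \int f\,\mathrm{d}P
  =(1-\epsilon)\int f\,\mathrm{d}C+\epsilon\int f\,\mathrm{d}U
  \le r(P')+\epsilon B.
\]
Average over $\hat P_s$ and sum over $s$.
\end{proof}

\subsection{Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $n$ and $\epsilon\in(0,1)$. Let $M$ be a large integer and $\delta=1/M$.
Below, $o(1)$ refers to $M\to\infty$.

\emph{Construction.} The arms are the cells of an $M\times M$ grid and one
\emph{probe}. A task has a sign and a hidden cell $x$, which pays $1-\delta$.
\begin{itemize}
\item With sign $+$, all other cells pay $0$. The probe pays a number in
$(1-2\delta,1-\delta)$ that identifies $x$.
\item With sign $-$, the other cells in the row of $x$ pay $0$, and cells
outside this row pay $1-2\delta$. The probe pays a number in $(0,\delta)$ that
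depends only on the row of $x$ and identifies it.
\end{itemize}
Let $C$ be uniform on these $2M^2$ tasks. Let $U$ be the law of a uniform $+$
task with the reward of the probe raised to $1$, and define $U'$ likewise from
the $-$ tasks. Define $P$ and $P'$ by \eqref{eq:split}. The three components
have disjoint supports, so $\tv(P,P')=\epsilon$. The best arm is $x$ under $C$
and the probe under $U$ and $U'$. Thus an agent probes exactly when it draws
label $1$.

\emph{Before a probe.} Until an agent probes or hits the row of $x$, it sees a
constant reward, $0$ or $1-2\delta$, that depends only on the sign. A run fed
this constant is independent of $x$. So the agent hits the row of $x$ before
probing with probability at most $n/M$, and we absorb this event into $o(1)$.

After one or more of these constant rewards, a fraction $1-o(1)$ of the hidden
cells is consistent with the history for the true sign, and a fraction at most
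$1/M$ for the other sign. Consider the agent whose private component has the
true sign: the oracle for $+$, the learner for $-$. In each round $t\ge2$ up to
its first probe, it probes with probability $q+o(1)$, where
\[
  q=\frac{\epsilon}{\epsilon+(1-\epsilon)/2}=\frac{2\epsilon}{1+\epsilon}.
\]
The other agent probes with probability $o(1)$ in each such round.

\emph{After a probe.} Suppose that the task comes from $C$. With sign $+$, the
probe identifies the task, so it and all later pulls pay $1-o(1)$. With sign
$-$, the posterior of $x$ is from then on uniform on the untried cells of its
row, until $x$ is found. TS searches this row and finds $x$ with probability at
most $n/M$. So the probe and all later pulls pay $o(1)$ in expectation.

\emph{Total.} In round $1$, both agents probe with probability $\epsilon$ and
otherwise pull a uniform cell. Give them the same first arm. There are three
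cases.
\begin{itemize}
\item The task comes from $C$ and the first arm is the probe. Then the agents
have the same posterior, and the contribution to $D$ is $0$.
\item The task comes from $C$ and the first arm is a cell. This has probability
$(1-\epsilon)^2$. Up to $o(1)$, the oracle leads in round $t$ by $1$ if the
agent with the true sign has probed in rounds $2,\dots,t$, and by $0$ otherwise.
For either sign, the expected lead is $1-(1-q)^{t-1}+o(1)$.
\item The task comes from $U$. This has probability $\epsilon$. The learner then
earns $0$ in every round with probability $1-\epsilon-o(1)$, so the contribution
is at least $-\epsilon^2-o(1)$.
\end{itemize}
By \eqref{eq:rec},
\[
  \liminf_{M\to\infty}D\ge
  \frac{(1-\epsilon)^2}{n}\sum_{t=1}^n\big(1-(1-q)^{t-1}\big)-\epsilon^2.
\]
For fixed $n$, the right-hand side is $(n-1)\epsilon+O(\epsilon^2)$. It exceeds
$(n-1-\eta)\epsilon$ for all small $\epsilon$, and we then take $M$ large.
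\end{proof}

\end{document}
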